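\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mc}{\mathcal}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Identifiability for\\ Conformal Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent variable model is identifiable if the observed distribution determines its latent factors up to harmless symmetries. For nonlinear Independent Component Analysis (ICA) this fails unless the model is restricted. Buchholz, Besserve and Sch\"olkopf proved that it holds for conformal mixing functions in dimension at least three. Most of their proof is spent on showing that an inversion in a sphere cannot preserve independence. We prove this in about a page, by differentiating the change of variables formula once and taking two limits. The resulting proof covers the full theorem, and its only input beyond elementary analysis and probability is Liouville's classification of conformal maps, which the original proof also uses. A separate argument then removes the smoothness assumption on the sources.
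\end{abstract}

\section{Introduction}\label{sec:intro}

Representation learning aims to describe data through the factors that generated them. A good fit alone does not achieve this, since models with very different latent factors can produce the same observations.

In ICA the data are $f(s)$, where the sources $s_1,\ldots,s_d$ are independent and the mixing function $f$ is unknown. A linear $f$ is determined up to the order and scale of the sources if at most one source is Gaussian \cite{comon}. A general nonlinear $f$ is far from determined \cite{hp}.

One remedy is to observe more, for instance an auxiliary variable \cite{aux}. Another is to restrict the class of mixing functions. Conformal maps were studied from this point of view in the plane by Hyv\"arinen and Pajunen \cite{hp}, and as examples of independent mechanisms by Gresele et al.\ \cite{ima}. Buchholz, Besserve and Sch\"olkopf \cite[Theorem~2]{bbs} then proved identifiability for all $d\geq3$. Theirs is the only complete proof of this statement that we know. Simon et al.\ \cite[Section~4.1]{simon} sketch a shorter argument, but the sketch leaves a gap, which we explain in Section~\ref{sec:rigidity}.

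This note makes two contributions.
\begin{itemize}
\item We give a short proof of the theorem of \cite{bbs} under its original hypotheses (Theorem~\ref{th:conformal}). The new part is a first-order argument that excludes inversions (Lemma~\ref{le:inversion}).
\item We extend the theorem to all sources whose laws are not purely singular, and so to all sources with densities (Theorem~\ref{th:rough}). This extension is not used in the proof of Theorem~\ref{th:conformal}.
\end{itemize}

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:conformal} states the results and compares the two proofs, and Section~\ref{sec:rigidity} describes the role of rigidity. Complete proofs are in the appendix.

\section{Setting}\label{sec:setting}

The sources have a law $\P=\P_1\otimes\cdots\otimes\P_d$ that is concentrated on a connected open set $\Omega\subset\R^d$. The mixing function $f$ is a $C^1$ diffeomorphism from $\Omega$ onto its image, and we observe the push-forward $f_\ast\P$. The set $\Omega$ may depend on $f$. We treat two versions of the model together: either the images are arbitrary open subsets of $\R^d$, or all images equal one given $d$-dimensional Riemannian manifold $M$.

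\begin{definition}[Identifiability, following \cite{bbs}]
Let $\mc F$ be a class of mixing functions, $\mc P$ a class of source laws, and $\mc S$ a group of transformations of $\R^d$. The pair $(\mc F,\mc P)$ is \emph{identifiable up to} $\mc S$ if, whenever $f_\ast\P=f'_\ast\P'$ with $f,f'\in\mc F$ and $\P,\P'\in\mc P$, the map $f'^{-1}\circ f$ agrees on the support of $\P$ with an element of $\mc S$.
\end{definition}

From linear ICA we need only the orthogonal case of Comon's theorem \cite{comon}. Its short, known proof is included in Appendix~\ref{app:linear}.

\begin{proposition}\label{prop:linear}
Let $X$ have independent non-constant coordinates, at most one of them Gaussian. If $A\in\mathrm O(d)$ and $AX$ has independent coordinates, then $A$ is a signed permutation matrix.
\end{proposition}

\section{Results for conformal maps}\label{sec:conformal}

\begin{definition}[Conformal maps]
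The class $\mc F_\conf$ consists of the mixing functions with $\langle\partial_if,\partial_jf\rangle=\lambda\,\delta_{ij}$ for some positive function $\lambda$. The inner product is that of the target space.
\end{definition}

Let $\mc S_\conf$ be the group of maps $x\mapsto\kappa Px+a$, with $P$ a signed permutation matrix, $\kappa\neq0$ and $a\in\R^d$. Let $\mc P_\conf$ be the class of product probability measures such that at most one factor is Gaussian and each factor has a positive $C^2$ density on some non-empty open interval. Outside that interval the factor is arbitrary. It may have atoms or gaps, and no moments are assumed.

\begin{theorem}[Buchholz, Besserve and Sch\"olkopf]\label{th:conformal}
If $d\geq3$, then $(\mc F_\conf,\mc P_\conf)$ is identifiable up to $\mc S_\conf$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. As in \cite{bbs}, Liouville's theorem and the linear case leave one task: to show that $y=Ax/|x|^2$, with $A\in\mathrm O(d)$, cannot transform a product law into a product law. If it did, the marginal densities $p_j$ and $q_k$ would be regular on whole half-lines, and their scores $\sigma_j=p_j'/p_j$ and $\tau_k=q_k'/q_k$ would satisfy
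\[
|x|^2\sigma_j(x_j)+2d\,x_j=\sum_k(A_{kj}-2x_jy_k)\,\tau_k(y_k).
\]
Sending a single $y_k$ to zero shows that $y_k\tau_k(y_k)$ has a finite limit. Sending all of $y$ to zero with $x_1$ fixed then gives $\sigma_1(x_1)=\alpha/x_1$. So $p_1$ is a power law on a half-line, and no such function is integrable.

The passage to half-lines and the final contradiction with a power law both come from \cite{bbs}. What is new is the route between them. The two limits replace Steps 3--10 of the proof of \cite[Lemma~2]{bbs}, as Table~\ref{tab:comparison} shows.

\begin{table}[ht]
\centering
\caption{What is needed to exclude inversions.}\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Ingredient & Proof in \cite{bbs} & Present proof\\
\midrule
Derivatives of the densities and of the inversion & second order & first order\\
Asymptotic expansion and differential inequalities & Steps 5--6 & not needed\\
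Reduction of $A$ to a signed permutation & Step 7 & not needed\\
Equation for the marginal densities & Steps 8--9 & $\sigma_1(t)=\alpha/t$\\
Separate argument for planar inversions & Step 10 & not needed\\
\bottomrule
\end{tabular}
\end{table}

It is suggested in \cite{bbs} that the regularity assumption on the sources could be weakened. The next result, proved in Appendix~\ref{app:rough}, confirms this. Let $\mc P_{\mathrm{ns}}\supset\mc P_\conf$ be the class of product probability measures such that at most one factor is Gaussian and each factor has a non-zero absolutely continuous part.

\begin{theorem}\label{th:rough}
If $d\geq3$, then $(\mc F_\conf,\mc P_{\mathrm{ns}})$ is identifiable up to $\mc S_\conf$.
\end{theorem}

\section{Relation to rigidity theory}\label{sec:rigidity}

The assumption $d\geq3$ enters only through the following classical result. The $C^1$ version is due to Hartman \cite{hartman}; see also \cite{im}.

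\begin{theorem}[Liouville]\label{th:liouville}
Let $d\geq3$. Every conformal $C^1$ map from a connected open subset of $\R^d$ to $\R^d$ has the form
\begin{equation}\label{eq:moebius}
x\mapsto b+\kappa\,\frac{A(x-a)}{|x-a|^{\varepsilon}},\qquad a,b\in\R^d,\quad\kappa\neq0,\quad A\in\mathrm O(d),\quad\varepsilon\in\{0,2\}.
\end{equation}
\end{theorem}

The maps \eqref{eq:moebius}, extended to $\R^d\cup\{\infty\}$, form the M\"obius group. Rigidity and the local factorization of densities do not suffice to exclude $\varepsilon=2$. Indeed, the inversion $x\mapsto x/|x|^2$ has Jacobian determinant of modulus $|x|^{-2d}$, so it preserves the infinite product measure
\begin{equation}\label{eq:infinite}
\frac{\mathrm dx_1}{x_1}\otimes\cdots\otimes\frac{\mathrm dx_d}{x_d}\qquad\text{on }(0,\infty)^d.
\end{equation}
Every proof must therefore use that the source laws have finite mass.

This example also locates the gap in the sketch of \cite[Section~4.1]{simon}. There the map between two source vectors is made volume preserving by coordinate-wise reparametrizations, and is then concluded to be a rigid motion because it is also conformal. But such reparametrizations need not preserve conformality. By \eqref{eq:infinite}, the inversion preserves volume in the coordinates $\ln x_k$. It is conformal in the coordinates $x_k$, and it is not a rigid motion. This remark concerns only the sketch. The formal results of \cite{simon} have different hypotheses, which do not cover all of $\mc P_\conf$.

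\section{Discussion}

The exclusion of inversions needs no information about Gaussian sources and no analysis of the matrix $A$. It rests on the fact that an inversion brings all lines parallel to a coordinate axis together at the origin, where the scores can be no worse than those of power laws. The argument works for every $d\geq2$, so both theorems also hold in the plane for M\"obius mixing functions. We have not addressed the separate results of \cite{bbs} on general planar conformal maps, orthogonal coordinate transformations and volume preserving maps.

Some assumption on the sources is needed to exclude inversions, since $x\mapsto x/|x|^2$ fixes the uniform law on $\{\pm d^{-1/2}\}^d$. We do not know whether it is enough to assume that the sources have no atoms.

\begin{thebibliography}{99}\small

\bibitem{bbs} S.~Buchholz, M.~Besserve and B.~Sch\"olkopf. Function classes for identifiable nonlinear independent component analysis. \emph{NeurIPS}, 2022. Numbering refers to arXiv:2208.06406.

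\bibitem{comon} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing} 36:287--314, 1994.

\bibitem{ima} L.~Gresele, J.~von K\"ugelgen, V.~Stimper, B.~Sch\"olkopf and M.~Besserve. Independent mechanism analysis, a new concept? \emph{NeurIPS}, 2021.

\bibitem{hartman} P.~Hartman. On isometries and on a theorem of Liouville. \emph{Mathematische Zeitschrift} 69:202--210, 1958.

\bibitem{hp} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks} 12:429--439, 1999.

\bibitem{aux} A.~Hyv\"arinen, H.~Sasaki and R.~Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{AISTATS}, 859--868, 2019.

\bibitem{im} T.~Iwaniec and G.~Martin. \emph{Geometric Function Theory and Non-linear Analysis}. Oxford University Press, 2001.

\bibitem{jarai} A.~J\'arai. \emph{Regularity Properties of Functional Equations in Several Variables}. Springer, 2005.

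\bibitem{kinks} I.~Manring and K.~Huang. Kinks vs.\ smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

\bibitem{simon} M.~C.~Simon, P.~Frossard and C.~De~Vleeschouwer. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

\bibitem{theis} F.~J.~Theis. A new concept for separability problems in blind source separation. \emph{Neural Computation} 16:1827--1850, 2004.

\end{thebibliography}

\appendix
\part*{Appendix}

Appendices~\ref{app:linear} and~\ref{app:main} contain the whole proof of Theorem~\ref{th:conformal}. Appendix~\ref{app:rough} is needed only for the extension.

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

We use the Hessian argument of Theis \cite{theis}, after Gaussian smoothing as in \cite[Appendix~D]{bbs}.

\begin{proof}
Let $N$ be a standard normal vector independent of $X$. Both $X+N$ and $AX+AN$ have independent coordinates with smooth positive densities, say $e^{u_j}$ and $e^{v_k}$. Hence $\sum_ju_j(x_j)=\sum_kv_k((Ax)_k)$. Taking Hessians and multiplying by $A$ gives $A\diag(u_j'')=\diag(v_k'')A$, so
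\[
u_j''(x_j)=v_k''((Ax)_k)\qquad\text{whenever }A_{kj}\neq0.
\]
Suppose a row of $A$ has non-zero entries in columns $i\neq j$. Then $u_i''(x_i)=u_j''(x_j)$ for all $x$, so both sides are constant and $X_i+N_i$, $X_j+N_j$ are Gaussian. Dividing their characteristic functions by $e^{-t^2/2}$ shows that the non-constant variables $X_i$ and $X_j$ are both Gaussian, a contradiction. So each row of the orthogonal matrix $A$ has exactly one non-zero entry.
\end{proof}

\section{Proofs for the results on conformal maps}

\subsection{Proof of Theorem~\ref{th:conformal}}\label{app:main}

\begin{lemma}\label{le:inversion}
Let $d\geq2$, $A\in\mathrm O(d)$ and $g(x)=Ax/|x|^2$. Let $\P$ be a product probability measure on $\R^d$ with $\P(\{0\})=0$, and assume that each factor has a positive $C^1$ density on some non-empty open interval. Then $g_\ast\P$ is not a product measure.
\end{lemma}

We first deduce the theorem.

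\begin{proof}[Proof of Theorem~\ref{th:conformal}]
Let $f_\ast\P=f'_\ast\P'$ and $h=f'^{-1}\circ f$, so that $h_\ast\P=\P'$. The map $h$ has the form \eqref{eq:moebius}. For maps onto $M$ this is Theorem~\ref{th:liouville} applied to $h$. For maps into $\R^d$, apply it to $f$ and $f'$ and use the group property.

For $s\sim\P$, both $X=s-a$ and $Y=(h(s)-b)/\kappa$ have independent coordinates. If $\varepsilon=2$, then $X\neq0$ almost surely and $Y=AX/|X|^2$, contrary to Lemma~\ref{le:inversion}. So $\varepsilon=0$ and $Y=AX$. By Proposition~\ref{prop:linear}, $A$ is a signed permutation matrix, and $h$ agrees on its whole domain with an element of $\mc S_\conf$.
\end{proof}

Step 1 below is the part of \cite[Lemma~3]{bbs} that we need. We prove it directly from the reason given informally there, namely that inversions bend hyperplanes into spheres. A related matching of singular hyperplanes appears in \cite{kinks}.

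\begin{proof}[Proof of Lemma~\ref{le:inversion}]
Suppose that $\Q=g_\ast\P$ is a product measure. Call a point \emph{regular} for a measure if the measure has a positive $C^1$ density near it. Let $U_j$ and $V_k$ be the open sets of regular points of $\P_j$ and $\Q_k$, and let $p_j$ and $q_k$ be the densities on these sets.

The regular set of $\P$ is $U=\prod_jU_j$. One inclusion follows by multiplying the $p_j$, and the other by integrating out all variables but one over a small box. Likewise, the regular set of $\Q$ is $V=\prod_kV_k$. Since $g$ is a smooth diffeomorphism of $\R^d\setminus\{0\}$,
\begin{equation}\label{eq:regular}
g(U\setminus\{0\})=V\setminus\{0\}.
\end{equation}
In particular, all $U_j$ and $V_k$ are non-empty. As $g^{-1}(y)=A^\top y/|y|^2$, the roles of $\P$ and $\Q$ are symmetric.

\paragraph{Step 1: The sets $U_j$ and $V_k$ have no boundary point other than $0$.}
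Let $c\in\partial U_1$, and let $B$ be an open ball in $(U_2\times\cdots\times U_d)\setminus\{0\}$. For $z\in B$ we have $(c,z)\in\partial U$, and hence $g(c,z)\in\partial V$ by \eqref{eq:regular}. So the $d$ relatively closed sets $\{z\in B: g_k(c,z)\in\partial V_k\}$ cover $B$, and one of them contains a ball. The boundary of the open set $V_k$ contains no interval, so by continuity $g_k(c,z)$ equals a constant $\gamma$ on that ball:
\[
A_{k1}c+\sum_{j\geq2}A_{kj}z_j=\gamma\,(c^2+|z|^2).
\]
Comparing coefficients gives $\gamma=0$, $A_{kj}=0$ for $j\geq2$, and $A_{k1}c=0$. Row $k$ of $A$ is non-zero, so $c=0$. The same argument applies to every $U_j$ and $V_k$. Apart from the point $0$, each of these sets is therefore $(0,\infty)$, $(-\infty,0)$, or their union.

\paragraph{Step 2: The score identity.}
We have $Dg(x)=|x|^{-2}A\,(\mathrm{Id}-2xx^\top/|x|^2)$, and the last factor is a reflection. So for $x\in U\setminus\{0\}$ and $y=g(x)$,
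\begin{equation}\label{eq:density}
\prod_jp_j(x_j)=|x|^{-2d}\prod_kq_k(y_k).
\end{equation}
Put $\sigma_j=p_j'/p_j$ and $\tau_k=q_k'/q_k$. Since $\partial y_k/\partial x_j=(A_{kj}-2x_jy_k)/|x|^2$, the logarithmic derivative of \eqref{eq:density} in $x_j$ gives
\begin{equation}\label{eq:score}
|x|^2\sigma_j(x_j)+2d\,x_j=\sum_k(A_{kj}-2x_jy_k)\,\tau_k(y_k).
\end{equation}

\paragraph{Step 3: One coordinate of $y$ tends to zero.}
Fix $k$, fix $y_l\in V_l\setminus\{0\}$ for $l\neq k$, and let $y_k\to0$ within $V_k\setminus\{0\}$. Then $x=g^{-1}(y)\in U$ tends to a point $x^\ast\neq0$. Choose $j$ with $x_j^\ast\neq0$. By Step 1, $x_j^\ast\in U_j$, so the left side of \eqref{eq:score} converges. The summands with index $l\neq k$ converge as well. Hence $(A_{kj}-2x_jy_k)\tau_k(y_k)$ has a finite limit.

The quotient $y_k/(A_{kj}-2x_jy_k)$ also has a finite limit, namely $0$ if $A_{kj}\neq0$ and $-1/(2x_j^\ast)$ otherwise. Multiplying the two, we find $\alpha_k\in\R$ such that
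\begin{equation}\label{eq:limit}
t\,\tau_k(t)\to\alpha_k\qquad\text{as }t\to0\text{ within }V_k\setminus\{0\}.
\end{equation}

\paragraph{Step 4: All coordinates of $y$ tend to zero.}
Let $K$ be the set, possibly empty, of indices $k$ for which row $k$ of $A$ is $\pm e_1$. By avoiding finitely many hyperplanes in $\R^{d-1}$, choose a non-zero $w\in\{0\}\times U_2\times\cdots\times U_d$ with $(Aw)_k\neq0$ for all $k\notin K$.

Fix $t\in U_1\setminus\{0\}$ and put $x=te_1+rw$ with $r>0$. By Step 1, $x\in U$. As $r\to\infty$, the point $y=g(x)$ tends to $0$, and its coordinates are eventually all non-zero. Divide \eqref{eq:score} for $j=1$ by $|x|^2$ and use $|x|^2y_k=(Ax)_k$ to get
\[
\sigma_1(t)+\frac{2d\,t}{|x|^2}=\sum_k\left(\frac{A_{k1}}{tA_{k1}+r(Aw)_k}-\frac{2t}{|x|^2}\right)y_k\tau_k(y_k).
\]
The bracket tends to $1/t$ for $k\in K$ and to $0$ for $k\notin K$. By \eqref{eq:limit} we obtain $\sigma_1(t)=\alpha/t$, where $\alpha=\sum_{k\in K}\alpha_k$ does not depend on $t$. Thus $p_1(t)=C|t|^\alpha$ with $C>0$ on all of $(0,\infty)$ or on all of $(-\infty,0)$. This function has infinite integral for every $\alpha$, a contradiction.
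\end{proof}

\subsection{Proof of Theorem~\ref{th:rough}}\label{app:rough}

We turn a rough counterexample to Lemma~\ref{le:inversion} into a regular one. The tools are a density point argument of Steinhaus type and smoothing by averaging. Both are standard in the theory of functional equations \cite{jarai}.

\begin{proof}
Proposition~\ref{prop:linear} applies to $\mc P_{\mathrm{ns}}$. So it suffices to prove Lemma~\ref{le:inversion} when the factors of $\P$ are only assumed to have non-zero absolutely continuous parts. Suppose that $\Q=g_\ast\P$ is a product measure.

\paragraph{Step 1: Reduction to densities.}
The absolutely continuous part of a product measure is the product of the absolutely continuous parts of its factors. Since $g$ and $g^{-1}$ preserve Lebesgue null sets, $g$ maps this part of $\P$ to that of $\Q$. After normalizing, we may assume that all factors have densities $p_j$ and $q_k$. They satisfy \eqref{eq:density} almost everywhere.

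\paragraph{Step 2: Each $q_k$ has a positive lower bound on some interval.}
Fix $k$, and choose $\eta>0$ such that all sets $E_j=\{p_j>\eta\}$ have positive Lebesgue measure. The polynomial $|x|^4\partial_jg_k=A_{kj}|x|^2-2x_j(Ax)_k$ is non-zero for each $j$. So there is $x^\ast\neq0$ such that every $x_j^\ast$ is a density point of $E_j$ and $\partial_1g_k(x^\ast)\,\partial_2g_k(x^\ast)\neq0$.

Write $x=(x_1,z)$ with $z=(z_2,\ldots,z_d)$. Near $x^\ast$, solve $g_k(x_1,z)=t$ as $x_1=\xi(t,z)$, where $\xi$ is smooth and $|\partial_t\xi|,|\partial_{z_2}\xi|\geq c>0$. Let $C_r$ be the cube of side $r$ centred at $z^\ast$, and let $|t-g_k(x^\ast)|<r$. For $z\in C_r$ we have $\xi(t,z)=x_1^\ast+O(r)$. Substituting $z_2\mapsto\xi(t,z)$ on each line shows that $\{z\in C_r:\xi(t,z)\notin E_1\}$ has measure $o(r^{d-1})$ as $r\to0$, uniformly in $t$. The same bound holds for $C_r\setminus(E_2\times\cdots\times E_d)$. Hence, for a small fixed $r$ and almost every such $t$,
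\[
q_k(t)\geq\int_{C_r}p_1(\xi(t,z))\prod_{j\geq2}p_j(z_j)\,|\partial_t\xi(t,z)|\dd z\geq\tfrac12\,c\,\eta^dr^{d-1}.
\]
Since also $\ln q_k\leq q_k$, the function $\ln q_k$ is integrable on an interval.

\paragraph{Step 3: Averaging over dilations.}
We have $g(x/\lambda)=\lambda g(x)$ for $\lambda>0$. So the probability densities $\lambda^{-1}p_j(t/\lambda)$ and $\lambda q_k(\lambda t)$ also satisfy \eqref{eq:density} almost everywhere. Let $\rho$ be a smooth probability density supported close to $1$. For $t\neq0$ define the geometric means
\[
\bar p_j(t)=\exp\int\rho(\lambda)\ln\bigl(\lambda^{-1}p_j(t/\lambda)\bigr)\dd\lambda,\qquad
\bar q_k(t)=\exp\int\rho(\lambda)\ln\bigl(\lambda q_k(\lambda t)\bigr)\dd\lambda,
\]
with $\ln0=-\infty$ and $e^{-\infty}=0$. They are well defined because the positive parts of the integrands are integrable. By Jensen's inequality each has integral at most $1$, and by Fubini's theorem they satisfy \eqref{eq:density} almost everywhere.

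If the support of $\rho$ is close enough to $1$, then Step 2 and the substitution $u=\lambda t$ show that each $\bar q_k$ is positive and smooth on some interval. The products $\prod_j\bar p_j$ and $\prod_k\bar q_k$ thus have the same finite, positive mass, and $g^{-1}$ pushes the second to the first. After normalization this contradicts Lemma~\ref{le:inversion} for $g^{-1}$.
\end{proof}

\end{document}
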